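# Parallel SGD: How much can averaging hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several workers run SGD on one objective, and their models are averaged at regular intervals. We ask how far averaging can raise the loss when the objective has only one stationary point. For smooth Polyak–Łojasiewicz objectives with a unique minimizer and condition number $\kappa$, averaging after every step and averaging only at the end both have a noise floor polynomial in $\kappa$. We show that an intermediate rate can multiply this floor by $\kappa^{(1-o(1))\kappa}$, even with isotropic Gaussian noise and arbitrarily small steps. We determine the worst-case exponent, and the critical phase length at which the effect abruptly disappears.

## 1 Introduction

Zhang, De Sa, Mitliagkas and Ré [1] study $M$ workers that take $K$ SGD steps of size $\alpha$, average their models, and repeat. The two extremes are *mini-batch averaging* and *one-shot averaging*. For non-convex objectives, they trace the failure of one-shot averaging to multiple optima, and their experiments show that more frequent averaging repairs it.

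This suggests a question. Suppose that there is only one optimum, that each worker approaches it at a linear rate, and that both extremes work. Must the rates in between work too?

The non-convex guarantees that we know of are informative when $\alpha K$ is at most of the order of an inverse curvature bound [2, 3, 4]. At the other end, one-shot averaging is asymptotically optimal under the Polyak–Łojasiewicz (PL) condition and some regularity [5]. The lower bounds for identical workers in [6, 7] use convex objectives, and measure a bias that is polynomial in the problem parameters. Gu et al. [8, 9] treat long phases near a manifold of minimizers of a fixed objective. Frankle et al. [10] observe that SGD noise can separate two copies of a network so that their midpoint has high loss. We show that this gain in loss can be compounded from phase to phase.

- We construct PL objectives with a unique minimizer on which periodic averaging, *started at the minimizer*, climbs to an exponentially large loss and stays there.
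- We match the height of the climb with an upper bound, including the constant in the exponent.
- We locate the critical phase length. Averaging slightly less often than this is safe, and averaging slightly more often is essentially the worst possible choice.

## 2 Formulation

Let $0<\mu\le\ell\le L$. The class $\mathcal F(\mu,\ell,L)$ consists of the $C^2$ functions $f:\mathbb R^n\to\mathbb R$ that have a unique minimizer $w^*$, with $f(w^*)=0$, and satisfy
$$
-\ell I\preceq\nabla^2f\preceq LI,\qquad \|\nabla f\|^2\ge2\mu f .
$$
We put $\kappa=\ell/\mu$. The case $\ell=L$ is the usual smooth PL class. The PL inequality implies $f(w)\ge\frac\mu2\|w-w^*\|^2$ [11].

**Parallelization.** In a phase, all workers start from the current average and take $K$ steps
$$
w_{ik}=w_{i(k-1)}-\alpha\big(\nabla f(w_{i(k-1)})+\xi_{ik}\big),\qquad \alpha L\le1 .
$$
Given the past, the $\xi_{ik}$ are centered and independent across workers, and $\mathbb E\|\xi_{ik}\|^2\le\sigma^2$. This is the variance model of [1] with $\beta=0$. We write $\bar w_m$ for the average after $m$ phases, and $\tau=\alpha K$ for the *duration* of a phase.

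### 2.1 The two extremes

Let $S=L\alpha\sigma^2/(2\mu)$ and start at $w^*$. The following bounds hold at every horizon (see Appendix A).

**Example 1: Mini-batch averaging.** A single worker has expected loss at most $S$. Averaging at every step gives at most $S/M$.

**Example 2: One-shot averaging.** The final average has expected loss at most $(1+\kappa)S$.

### 2.2 Upper bounds for periodic averaging

**Theorem 1.** *For every $f\in\mathcal F(\mu,\ell,L)$ and all $M,K,m$,*
$$
\mathbb Ef(\bar w_m)\le e^{-\mu\tau m}f(w_0)+\tfrac12\big(L/\mu+\kappa e^{2\ell\tau}\big)\alpha\sigma^2. \tag{1}
$$
*If $(2-\alpha L)\mu\tau\ge\log(2+2\kappa)$, then also*
$$
\mathbb Ef(\bar w_m)\le2^{-m}f(w_0)+(1+\kappa)(L/\mu)\,\alpha\sigma^2. \tag{2}
$$

The proof, in Appendix A, uses standard estimates. For small steps and large $\kappa$, it leaves an exponential factor at durations below about
$$
\tau_c=\frac{\log\kappa}{2\mu}.
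$$

### 2.3 Matching lower bounds

Our main result is that this factor really occurs, all the way up to $\tau_c$.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $M\ge2$, $\sigma>0$ and*
$$
C_\epsilon/\ell\le\tau\le(1-\epsilon)\tau_c .
$$
*Let $K$ be sufficiently large and $\alpha=\tau/K$. There are smooth $f_a,f_b\in\mathcal F(\mu,\ell,L)$, each in a dimension $n\le(\ell\tau)^4\log M$, such that the following hold for the noise $\xi_{ik}\sim\mathcal N(0,\sigma^2I/n)$.*

*(a) Start at $w^*$. For some $m\le\ell\tau$, with probability at least $1-\epsilon$,*
$$
f_a(\bar w_m)\ge\alpha\sigma^2\exp\big((2-\epsilon)\ell\tau\big).
$$

*(b) Start anywhere. For every sufficiently large $m$, with probability at least $1-\epsilon$,*
$$
f_b(\bar w_m)\ge\alpha\sigma^2\exp\Big((2-\epsilon)\frac{L}{L+\ell}\,\ell\tau\Big).
$$
*From $w^*$, this holds for every $m\ge\ell\tau$.*

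The proof is in Appendix B. To combine the two theorems, take $\ell=L$ and $w_0=w^*$. Let $\mathcal A$ be the upper limit, as $K\to\infty$ with $\tau$ fixed, of the supremum of $\mathbb Ef(\bar w_m)/(\alpha\sigma^2)$ over objectives, noise and $m$.

**Corollary 3.** *Fix $M\ge2$ and $\vartheta>0$, and let $\tau=\vartheta\tau_c$. As $\kappa\to\infty$,*
$$
\mathcal A=\kappa^{(\vartheta+o(1))\kappa}\ \text{ if }\vartheta<1,\qquad\qquad \mathcal A\le\kappa(1+\kappa)\ \text{ if }\vartheta>1 .
$$

This follows from $2\ell\tau_c=\kappa\log\kappa$. For example, phases of duration $\frac32\tau_c$ are safe on the whole class. One extra averaging step in the middle of each phase raises the worst case to $\kappa^{(3/4+o(1))\kappa}$.

## 3 The hard objective

**Architecture.** The objective is a ladder of cells of geometrically increasing size. Each cell has three parts.

1. A vector $y$ lies in a potential that can be switched between a well and a hill. The well makes the workers forget their common starting direction. The hill then sends them in nearly orthogonal directions.
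2. A fast variable $x$ measures displacement from the floor of a curved valley. Each worker ends a phase on the floor. If their $y$'s disagree, their average lands far above it, behind a ridge.
3. A slow variable $v$ must move far from its optimum to remove this ridge. Its slow return works as a clock, which switches the potential of the next, larger cell.

Gradient noise alone separates the workers in the first cell. After that, each averaging step supplies the loss that drives the separation in the next cell.

Chains of rescaled blocks are a familiar device in lower bounds, including for PL functions [12]. The pair $(x,v)$ is a classical slow–fast hysteresis loop. Rectifying noise by alternating two operations is the idea of the flashing ratchet and of Parrondo's games [13].

**Discussion.** A phase divides the loss by roughly $e^{2\mu\tau}$ or more, and averaging multiplies it by at most $1+\kappa$. These factors balance at $\tau_c$. Below $\tau_c$, the climb continues until one phase is too short to amplify the noise to the size of the next cell. That happens at a loss of about $\alpha\sigma^2e^{2\ell\tau}$.

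These are worst-case results, and we report no experiments. The length scale of the objective is proportional to $\sigma\sqrt\alpha$, so there is no conflict with limits that fix $f$ and let $\alpha\to0$. Part (a) of Theorem 2 is sharp for every $L\ge\ell$. The exponent of the permanent floor in part (b) is sharp as $L/\ell\to\infty$, and within a factor of two otherwise. We do not settle whether that factor can be removed.

## 4 Conclusions

Model averaging can fail badly without multiple optima. Negative curvature along the way to a unique optimum is enough. The failure is also invisible at the two extremes: it grows exponentially with the phase length up to $K\approx\log\kappa/(2\alpha\mu)$, and then disappears.

## A Proof of Theorem 1

Consider a phase that starts at $w$ and ends with average $\bar w$. By smoothness and the PL inequality, one step multiplies the expected loss by at most $1-\alpha\mu(2-\alpha L)$ and adds at most $L\alpha^2\sigma^2/2$. Hence
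$$
\mathbb Ef(w_{iK})\le c_Kf(w)+(1-c_K)S,\qquad c_K=\big(1-\alpha\mu(2-\alpha L)\big)^K\le e^{-(2-\alpha L)\mu\tau}. \tag{3}
$$
Since $f+\frac\ell2\|\cdot\|^2$ is convex,
$$
f(\bar w)\le\frac1M\sum_if(w_{iK})+\frac{\ell}{2M}\sum_i\|w_{iK}-\bar w\|^2. \tag{4}
$$
Replacing $\bar w$ by $w^*$ can only increase the last sum. Quadratic growth then gives $f(\bar w)\le(1+\kappa)\frac1M\sum_if(w_{iK})$. With (3), this proves Examples 1 and 2. It also proves (2), whose hypothesis gives $(1+\kappa)c_K\le\frac12$.

For (1), note that $w\mapsto w-\alpha\nabla f(w)$ is $(1+\alpha\ell)$-Lipschitz. The mean squared distance between two workers therefore satisfies $D_{k+1}\le(1+\alpha\ell)^2D_k+2\alpha^2\sigma^2$, so $D_K\le\alpha\sigma^2(e^{2\ell\tau}-1)/\ell$. The last term of (4) has expectation at most $\ell D_K/4$. Sum over phases, using $c_K\le e^{-\mu\tau}$ and $1-e^{-2\ell\tau}\le2\kappa(1-e^{-\mu\tau})$. ∎

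## B Proof of Theorem 2

We first work in continuous time with normalized curvature. Section B.5 returns to SGD.

### B.1 Construction

Let $\delta=\epsilon/20$. Fix smooth functions as follows.

- $q$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $Q$ is supported in $[4,7]$, with $0\le Q\le10$, and $Q'\le-7$ on $[5,6]$.
- $h$ satisfies $-15\le h'\le0$, with $h'=-15$ on $[-R,4]$. It vanishes on $[5,\infty)$ and is constant on $(-\infty,-R-1]$. Here $R\ge6$ is so large that $69+30(R+6)\le\delta R^2$.
- $\phi(r)=8q(10r-7)$. Thus $\phi=0$ for $r\le0.8$ and $\phi=8$ for $r\ge0.9$.
- $\chi$ has compact support and values in $[0,1]$. It equals $1$ on $[-20,20]$, and $|\chi'|\le\delta/16$.

Put
$$
W(x,v)=\tfrac12x^2+\tfrac12v^2+h(v)q(x)+(1-q(v))Q(x).
$$

Constants $C$ depend only on $\delta$. We fix $A$ large in terms of $\delta$, write $\lambda=A^{-2}$, and let $\nu\to0$. The symbols $O$ and $o$ refer to this limit. They may depend on $\delta$ and $A$, but are uniform in $M$ and in the cell index. Set
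$$
\Gamma=\log(1/\nu),\qquad a=A^3\Gamma\sqrt\nu,\qquad \tau_\nu=\frac1\nu\log\frac1{3a}\sim\frac{\Gamma}{2\nu}.
$$
Until B.5, $\tau$ means $\tau_\nu$. The two parts of the theorem use the settings
$$
\text{(a)}\ \ \Lambda=1,\ \ \tau_1=\delta\tau;\qquad\qquad\text{(b)}\ \ \Lambda=\min\{L/\ell,1/\delta\},\ \ \tau_1=\frac{\tau}{1+\Lambda}.
$$
In both, let
$$
\tau_2=\tau-\tau_1,\qquad b=e^{-\nu\tau_1},\qquad N=1+\Big\lfloor\frac{(1-\delta)\tau_2}{\log\Gamma}\Big\rfloor,\qquad s_j=\Gamma^{j-1}.
$$
Note that $a=o(b)$, $N=o(\tau)$ and $1/\nu=o(\tau_1)$.

The *gate* $\gamma(v)=q(v/a)(1-q(v/b))$ equals $1$ on $[2a,b]$ and vanishes outside $(a,2b)$. Choose a smooth $p$ with $p(0)=0$ and $0\le p''\le1$, such that $p'(r)=r$ on $[0,\nu/2]$ and $p'=\nu$ on $[2\nu,\infty)$. Let $\tilde p(r)=p(r)(1-q(r/3))$. Then $\tilde p=p$ on $[0,3]$, $\tilde p'\le p'$, and $\tilde p,|\tilde p'|\le C\nu$.

Let $d=1+\lceil\nu^{-3}\log M\rceil$ and $n=N(d+2)$. Write a point of $\mathbb R^n$ as
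$$
w=\big(s_jA^2y_j,\ s_jAX_j,\ s_j\nu^{-1/2}v_j\big)_{j\le N},\qquad y_j\in\mathbb R^d,\quad X_j,v_j\in\mathbb R .
$$
Put $r_j=\|y_j\|$ and $x_j=X_j-\phi(r_j)\chi(X_j)$. The objective is
$$
f_\nu(w)=\sum_{j=1}^Ns_j^2\big[W(x_j,v_j)+A^4P_j\big],
$$
where $P_1=\frac\nu2r_1^2$ and, for $j\ge2$,
$$
P_j=\tfrac\nu2r_j^2+\Lambda p(r_j)-(1+\Lambda)\gamma(v_{j-1})\tilde p(r_j).
$$
The symbols $\nabla$ and $\nabla^2$ always refer to the coordinates $w$.

### B.2 The objective is smooth and PL

**Lemma 4.** *For small $\nu$,*
$$
-(1+\delta)I\preceq\nabla^2f_\nu\preceq(\Lambda+\delta)I,\qquad\|\nabla f_\nu\|^2\ge2(1-4\delta)\nu f_\nu,
$$
*and $f_\nu\ge\frac14\sum_js_j^2(x_j^2+v_j^2+\nu r_j^2)$. In particular, $0$ is the unique minimizer.*

*Proof. Hessian.* The function $W(x_j,v_j)$ has second derivative at most $C$ in $(y_j,X_j,v_j)$. This uses that $W_x$ is bounded where $X_j\in\operatorname{supp}\chi$. The $W$ terms therefore contribute a block-diagonal matrix of norm at most $C\lambda$.

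The $P$ terms are block-diagonal in the pairs $(v_{j-1},y_j)$. For $j\ge2$ and $r_j\le3$, the $y_j$ block is $\nu I$ plus
$$
\theta_j:=\Lambda-(1+\Lambda)\gamma(v_{j-1})\in[-1,\Lambda]
$$
times a matrix with eigenvalues $p''$ and $p'/r_j$, both in $[0,1]$. In the other cases this block is $O(\nu)$. The remaining blocks are $O(\nu)$, because $|\gamma'|\le C/a$ and $|\gamma''|\le C/a^2$.

*PL inequality for $W$.* We claim that $\lambda W_x^2+\nu W_v^2\ge2(1-\delta)\nu W$.

- If $x\le1$, then $W$ is quadratic and the claim is immediate.
- Suppose $x>1$, and either $x\notin[4,7]$ or $v\ge2$. Then $W_x\ge x$, $W_v^2\ge v^2-C$ and $2W\le x^2+v^2+C$. This suffices for small $\nu$.
- If $x\in[4,7]$ and $-R\le v\le2$, then $W_v\le v-15$ and $2W\le v^2+69+30(5-v)\le(15-v)^2$.
- If $x\in[4,7]$ and $v\le-R$, then $W_v\le v$ and $2W\le(1+\delta)v^2$.

*PL inequality for $f_\nu$.* Write $f_\nu=(F-U)\circ\Psi$. Here $\Psi$ replaces each $X_j$ by $x_j$, and $U\ge0$ collects the terms containing $\gamma$. We have $\Psi(0)=0$ and $\|D\Psi-I\|\le\delta/2+C/A\le\delta$.

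The function $F$ is a sum of functions of disjoint variables. Each is a $W$ term or is $\nu$-strongly convex with minimum $0$. Hence $\|\nabla F\|^2\ge2(1-\delta)\nu F$.

The $j$th term of $U$ is at most $Cs_j^2A^4\nu$, and its gradient has norm at most $Cs_jA^2\nu$. Both vanish unless $v_{j-1}\ge a$. In that case $s_{j-1}^2W(x_{j-1},v_{j-1})\ge\frac12s_j^2A^6\nu$. It follows that $U\le C\lambda F$ and $\|\nabla U\|^2\le C\lambda\nu F$.

For large $A$ we obtain $F-U\ge F/2$ and $\|\nabla(F-U)\|^2\ge2(1-2\delta)\nu(F-U)$. Composing with $\Psi$ costs a factor $(1-\delta)^2$. ∎

### B.3 One phase

During a phase, each worker solves
$$
dw=-\nabla f_\nu(w)\,dt+\sqrt\eta\,dB,\qquad0\le t\le\tau,\qquad\eta=\frac{2A^4\nu}{d-1},
$$
with its own Brownian motion. Note that $n\eta=O(\Gamma)$.

Call the phase *tame* if, for every worker and every $j$, the martingale parts of $r_j,X_j,x_j,v_j$ have oscillation at most $E_j=\nu^{5/4}/s_j$ on $[0,\tau]$. Their quadratic variations are $O(\eta\tau/s_j^2)$, and $\eta\tau=O(\nu^3\Gamma/\log M)$. By the exponential martingale inequality and a union bound, a phase is tame with probability at least $1-\nu^3$, from any starting point.

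We write $\mathsf D Z$ for the drift of a process $Z$. The following pathwise comparison is applied to both $Z$ and $-Z$.

**Lemma 5.** *Let $Z$ have martingale part $\mathcal M$, of oscillation at most $E$. Let $G$ be nondecreasing and Lipschitz, with $G(z_0)\ge0$ or $z_0=-\infty$. Suppose that from time $t_0$ on, $\mathsf DZ\le-G(Z)$ whenever $Z\in[z_0,z_1]$. Suppose also that $\max\{z_0,Z(t_0)\}<z_1-2E$. Then*
$$
Z(t)\le\max\{z_0,z(t)\}+2E,\qquad\text{where } z'=-G(z),\ z(t_0)=Z(t_0).
$$

*Proof.* Work up to the first visit to $z_1$, and suppose $Z(t)>z_0$. If $Z$ has visited $z_0$, its drift has been nonpositive since the last visit, so $Z(t)\le z_0+E$. Otherwise, $\hat Z=Z-\mathcal M+\mathcal M(t_0)-E$ lies in $[Z-2E,Z]$ and satisfies $\hat Z'\le-G(\hat Z)$, so $\hat Z\le z$. These bounds also show that $z_1$ is never reached. ∎

We drop the index $j$ when only one cell is involved. Everywhere in space,
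$$
\mathsf Dv=\nu\big[-v-h'(v)q(x)+q'(v)Q(x)+u\big],\qquad -o(a)\le u\le a. \tag{5}
$$
Here $u=\Gamma^2A^4(1+\Lambda)\gamma'(v)\tilde p(r_{j+1})$, or $u=0$ for $j=N$. The bounds on $u$ follow from $\Gamma^2A^4\nu=\lambda a^2$ and $-C/b\le\gamma'\le C/a$. The two middle terms of (5) are nonnegative and vanish for $x\le1$. Let the constant $V$ bound the absolute value of the sum of the last three terms.

**Confinement.** Define the convex function
$$
\Xi(w)=\max_j\max\{0,\ |X_j|-16,\ r_j-\tfrac32,\ |v_j|-V\}.
$$
For $|X|\ge16$ we have $\mathsf DX=-\lambda(1-\phi\chi')x$, where $x$ has the sign of $X$ and $|x|\ge|X|/2$. For $r\ge\frac32$, the inequality $\tilde p'\le p'\le\nu$ gives $\mathsf Dr\le-\nu(r-\frac32)$. With (5) and Lemma 5, every worker in a tame phase satisfies
$$
\Xi(w(t))\le e^{-\nu t}\,\Xi(w(0))+o(1). \tag{6}
$$
By convexity, so does the average.

For the rest of B.3, the phase starts in $\mathcal B=\{\Xi\le1\}$. If it is tame, then $r\le3$ and $|X|\le18$ throughout. With $\theta_1=0$, Itô's formula gives
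$$
\mathsf Dr=-\nu r-\theta p'(r)+\frac{\nu}{s^2r}+\lambda^2\phi'(r)W_x, \tag{7}
$$
$$
\mathsf Dx=-\lambda\big(1+\lambda\phi'(r)^2\big)W_x+\zeta,\qquad|\zeta|\le C\nu. \tag{8}
$$
Call a cell *loaded* if $x\ge7$.

**Lemma 6.** *There is $T=O(1/\nu)$ such that the following hold for every worker in a tame phase.*

*(i) In every cell, $|x|\le C\nu/\lambda$ on $[T,\tau]$.*

*(ii) If cell $j<N$ starts loaded, then $\theta_{j+1}=\Lambda$ on $[T,\tau_1-O(1/\nu)]$ and $\theta_{j+1}=-1$ on $[\tau_1+O(1/\nu),\tau]$.*

*Proof.* (i) Let $t_*$ be the first time that $x\le3$. Before $t_*$, (5) gives $\mathsf Dv\ge\frac\nu2(4-v)$ whenever $v\le4$. So $v\ge2$ from some time $O(1/\nu)$ until $t_*$. In that period $W_x\ge x\ge3$, and (8) limits its length to $O(1)$. Thus $t_*=O(1/\nu)$.

For every $v$ we have $W_x\ge x$ on $[0,4]$ and $W_x=x$ for $x\le0$. Apply Lemma 5 to $x$ and $-x$ after $t_*$, with $z_0=C\nu/\lambda$ and $G(z)=\lambda(z-z_0)$. This proves (i).

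(ii) While $v\le1$, we have $W_x\le-1$ for $x\in[5,6]$. The drift of $x$ is then positive, so $x$ cannot cross this interval downward. Hence $v\ge1$ at some time before $t_*$.

From that time on, (5) and Lemma 5 give $v(t)\ge e^{-\nu t}-o(a)$. After $T$ they give $v(t)\le O(e^{-\nu t})+2a$. Since $e^{-\nu t}\ge3a$,
$$
\tfrac23e^{-\nu t}\le v(t)\le O(e^{-\nu t})\qquad\text{on }[T,\tau].
$$
So $v\ge2b$ on the first stated interval, and $v\in[2a,b]$ on the second. ∎

By (i), the last term of (7) has size at most $C\lambda\nu\le\nu/20$ after time $T$. At all times, it vanishes unless $r\in[0.8,0.9]$.

Put $r_j^\circ=1/(s_j\sqrt\Gamma)$.

**Lemma 7.** *With probability $1-o(1)$, cell $1$ of the average is loaded at the end of the phase. For $j\ge2$, cell $j$ of the average is loaded with probability $1-O(\nu^3)$, provided that cell $j-1$ starts loaded and*
$$
r_j(0)\le r_j^\circ\exp\big((1-\delta/2)\Lambda\tau_1\big). \tag{9}
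$$

*Proof.* Assume that the phase is tame, and first let $j\ge2$.

*Step 1: contraction.* For $r\ge r^\circ$, the term $\nu/(s^2r)$ is $o(\min\{r,\nu\})$, because $s\ge\Gamma$. In particular $\mathsf Dr\le2r$ on $[r^\circ,0.8]$. Gronwall's inequality, together with $r\le3$, gives $r(T)\le e^{O(1/\nu)}\max\{r(0),r^\circ\}$.

On the first interval of Lemma 6(ii), equation (7) gives
$$
\mathsf Dr\le-(1-o(1))\,\Lambda\min\{r,\nu/2\}\qquad\text{for }r\ge r^\circ. \tag{10}
$$
By (9), the corresponding ODE reaches $r^\circ$ within time $(1-\delta/2+o(1))\tau_1$. Lemma 5 shows that $r\le2r^\circ$ on an interval of length $\delta\tau_1/4$. Therefore
$$
H:=\int_0^\tau\frac{\nu}{s^2r^2}\,dt\ge\frac{\delta\nu\tau_1\Gamma}{16},\qquad\text{so}\quad e^{-2H}\le\nu^3. \tag{11}
$$

*Step 2: expansion.* On the second interval of Lemma 6(ii), $\theta=-1$. For $r\le\frac14$, considering $r\le1/s$ and $r\ge1/s$ separately gives
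$$
\mathsf Dr\ge g(r):=\max\Big\{\frac{\nu}{4s},\ \min\{(1-\nu)r,\ \nu/4\}\Big\}.
$$
The function $g$ is positive and nondecreasing on $\mathbb R$. Subtract from $r$ its martingale increment and $E_j$. The result $\hat r\le r$ starts at $-E_j$ or above and satisfies $\hat r'\ge g(\hat r)$. Hence $r$ reaches $\frac14$ within time
$$
\frac{\log s}{1-\nu}+O(1/\nu)\le(1-\delta+o(1))\tau_2 .
$$
At least $\delta\tau_2/2$ units of time remain. On $[\frac18,1]$ we have $\mathsf Dr\ge\frac\nu2(1-r)$, and for $r\ge1$ we have $\mathsf Dr\le\nu(1+s^{-2}-r)$. Since $\nu\tau_2\to\infty$, Lemma 5 gives
$$
r(\tau)=1+o(1). \tag{12}
$$

For $j=1$, the drift after time $T$ is at least $\frac\nu2(1-r)$ on $(0,1]$ and at most $\nu(1-r)$ above $1$. So (12) holds again. In place of (11) we have $H\ge\nu\tau/9\to\infty$.

*Step 3: directions.* By Girsanov's theorem and Itô's formula, a worker's path has density
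$$
\exp\Big(-\frac{f_\nu(w(\tau))-f_\nu(w(0))}{\eta}+\int_0^\tau\Big[\tfrac12\Delta f_\nu-\frac{\|\nabla f_\nu\|^2}{2\eta}\Big]dt\Big)
$$
with respect to Brownian motion with variance $\eta$. This density depends only on the paths of the scalars $r_j,X_j,v_j$, and so does tameness.

Condition on these paths for all workers. The skew-product decomposition of Brownian motion [14] then applies. It shows that the final directions $\Theta_i=y/r$ of the workers in cell $j$ are independent, and that each is a spherical Brownian motion run for its own time $2H/(d-1)$. If $y(0)=0$, they are uniform.

Quadratic spherical harmonics decay at rate $d$. So $\mathbb E\langle\Theta_i,z\rangle^2\le1/d+e^{-2H}$ for every unit vector $z$, and the same bound holds for $\mathbb E\langle\Theta_i,\Theta_{i'}\rangle^2$ when $i\neq i'$. Now
$$
\Big\|\frac1M\sum_i\Theta_i\Big\|^2\le\frac12+\frac1{M(M-1)}\sum_{i\ne i'}|\langle\Theta_i,\Theta_{i'}\rangle| .
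$$
By Jensen's and Markov's inequalities, the right side is at most $0.6$ with the probability claimed in the lemma.

On that event, (12) gives $\|\bar y\|\le\sqrt{0.6}+o(1)<0.8$. Each worker has $X=x+\phi(r)=8+o(1)$. The average therefore has $X=8+o(1)$ and $\phi(\|\bar y\|)=0$, so it is loaded. ∎

### B.4 Climbing the ladder

When cell $N$ is loaded, Lemma 4 gives $f_\nu\ge2s_N^2$.

**Setting (b).** Here $\Lambda\tau_1=\tau_2$, so (9) holds everywhere in $\mathcal B$. Start anywhere in the compact set $\mathcal K=\{f_\nu\le e^{4\tau}\}$, on which $\Xi\le e^{3\tau}$. By (6), the average is in $\mathcal B$ after $\lceil3/\nu\rceil+1$ tame phases, and further tame phases keep it there.

Lemma 7 then loads cells $1,\dots,N$ in successive phases. After
$$
J=\lceil3/\nu\rceil+1+N=o(\tau)
$$
phases, cell $N$ is loaded with probability $1-o(1)$, uniformly over starting points in $\mathcal K$.

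**Setting (a).** Start at $0$. Call a cell *dormant* if $|X|\le\frac12$, $|v|\le a/2$ and $r\le2r^\circ$. This is a convex condition, and it implies (9).

Suppose cell $j$ is dormant at the start of a tame phase. By (8) and Lemma 5, $|x_j|\le1$ throughout. Then $\mathsf Dv_j=-\nu v_j$ while $|v_j|\le a$. It follows that $|v_j|\le a$ throughout and $|v_j(\tau)|\le a/2$. In particular, $\theta_{j+1}=\Lambda$ for the whole phase.

If cell $j+1$ is also dormant, then (10) holds for it on $[r^\circ,0.8]$ at all times. Its radius ends below $2r^\circ$, so it ends with $X=x=o(1)$ and is again dormant.

By induction and Lemma 7, the following holds with probability $1-o(1)$ for all $m\le N$: after phase $m$, cell $m$ is loaded and all later cells are dormant. So cell $N$ is loaded after $N$ phases.

### B.5 Return to SGD

Now let $\tau$ be as in Theorem 2, and put $c=\ell/(1+\delta)$. Choose $\nu$ with $\tau_\nu=c\tau$. Taking $C_\epsilon$ large makes $\nu$ as small as needed. Define
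$$
f(w)=c\,\omega^2f_\nu(w/\omega),\qquad\text{where}\quad c\,\omega^2=\frac{\alpha\sigma^2}{n\eta}.
$$
Since $\tau_\nu\sim\frac1{2\nu}\log\frac1\nu$ and $\ell\tau\le\frac{1-\epsilon}2\kappa\log\kappa$, we have $1/\nu\le(1-\epsilon/2)\kappa$. Hence $c(1-4\delta)\nu\ge\mu$, and Lemma 4 shows that $f\in\mathcal F(\mu,\ell,L)$. Also $n\le(\ell\tau)^4\log M$ and $N\le J\le\ell\tau$.

In the variable $w/\omega$, SGD on $f$ is exactly the Euler scheme, with step $\tau_\nu/K$, for the diffusion of B.3. For a globally Lipschitz drift, this scheme converges in $L^2$ on bounded time intervals, uniformly over compact sets of starting points [15]. Each phase depends on its starting point in a Lipschitz way, so the convergence extends to $J$ phases. The function $\sqrt{f_\nu}$ is also Lipschitz. For large $K$, the conclusions of B.4 therefore hold for SGD in the form $f_\nu\ge s_N^2$, with probability at least $1-\epsilon/2$.

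On this event,
$$
\frac{f(\bar w)}{\alpha\sigma^2}\ge\frac{s_N^2}{n\eta}\ge\exp\big((2-2\delta-o(1))\tau_2\big).
$$
In setting (a), $\tau_2\ge(1-2\delta)\ell\tau$. This proves part (a).

In setting (b), $\tau_2\ge(1-2\delta)\frac{L}{L+\ell}\ell\tau$. Applying (1) to $f_\nu$ gives $\mathbb Ef_\nu(\bar w_m/\omega)\le e^{3\tau_\nu}$ for all large $m$, and for all $m$ if $w_0=w^*$. By Markov's inequality, the rescaled average then lies in $\mathcal K$ with probability at least $1-e^{-\tau_\nu}\ge1-\epsilon/2$. Applying the estimate above to the next $J$ phases proves part (b). ∎
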